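# Elliptical Tail Copula Estimation: An Elementary Approach to the Limit Theory

Claude

*Autonomous unpublished manuscript*

**Summary**

Klüppelberg, Kuhn and Peng (2006) estimate the tail index of an elliptical copula by inverting the empirical tail copula in many directions and taking a weighted average. They derive asymptotic normality from a uniform Gaussian approximation of a rank process. Under their second order conditions, we give a self-contained proof based on Chebyshev's inequality and the one-dimensional central limit theorem. It covers all their weights when the correlation is positive, and every correlation in $(-1,1)$ when the weight vanishes near the axes. The original statement carries no such restriction, but we show that it is false in all remaining cases, because the estimator is then undefined with asymptotic probability at least $1/4$.

*Keywords:* Asymptotic normality, Bahadur representation, Elliptical copula, Ranks, Regular variation, Tail copula.

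## 1 Introduction

The chance that two large losses occur together depends on their joint distribution in a region with few observations. Let $X=(X_1,X_2)^T$ have continuous marginals $F_1,F_2$. Dependence in this region is described by the *tail copula*

$$\lambda(x,y)=\lim_{t\downarrow0}t^{-1}P\big(1-F_1(X_1)\le tx,\ 1-F_2(X_2)\le ty\big),\qquad x,y\ge0. \tag{1.1}$$

Given iid copies $(X_{i1},X_{i2})$, $i\le n$, with empirical marginals $\widehat F_1,\widehat F_2$, the *empirical tail copula* is

$$\widehat\lambda^{\rm emp}(x,y)=\frac1k\sum_{i=1}^n I\Big(1-\widehat F_1(X_{i1})\le\frac knx,\ 1-\widehat F_2(X_{i2})\le\frac kny\Big). \tag{1.2}$$

An *elliptical copula* with correlation $\rho\in(-1,1)$ is the copula of

$$Z=G\big(\cos\Phi,\ \cos(\Phi-\gamma)\big)^T,\qquad \gamma=\arccos\rho,$$

where $\Phi$ is uniform on $(-\pi,\pi)$ and independent of $G>0$. Hult and Lindskog (2002) studied its tail dependence when $P(G>\cdot)$ is regularly varying with index $-\alpha<0$, and Klüppelberg, Kuhn and Peng (2007) computed its tail copula. Put

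$$H_\alpha(z)=\int_z^{\pi/2}(\cos\phi)^\alpha d\phi\Big/\int_{-\pi/2}^{\pi/2}(\cos\phi)^\alpha d\phi .$$

After a change of variable, their formula for $x,y>0$ reads

$$\lambda(\alpha;x,y,\rho)=xH_\alpha(z)+yH_\alpha(\gamma-z), \tag{1.3}$$

where $z\in(\gamma-\pi/2,\pi/2)$ is determined by

$$\frac{\cos(\gamma-z)}{\cos z}=\rho+\sqrt{1-\rho^2}\,\tan z=(x/y)^{1/\alpha}. \tag{1.4}$$

On the axes the tail copula is zero.

Klüppelberg, Kuhn and Peng (2006), henceforth KKP, estimate $\alpha$ by equating (1.2) and (1.3). A journal version appeared in 2008; all our references to statements concern the 2006 text. Their limit theorem rests on a Gaussian approximation of the whole process $\sqrt k(\widehat\lambda^{\rm emp}-\lambda)$, for which they refer to Huang (1992) and Einmahl (1997). Einmahl, Krajina and Segers (2008) treat integrals of such a process, again starting from a functional limit theorem, and Krajina (2012) adapts their moment estimator to elliptical copulas. Recently, Bücher, Choi, Effertz and Volgushev (2026) obtained finite sample bounds for the uniform linearization of empirical tail dependence functions.

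In this paper we observe that an average over directions can be linearized one direction at a time. At a fixed point we use monotonicity and a variance bound, the idea introduced for sample quantiles by Ghosh (1971). A count of indicators then bounds the second moment of the remainder, which allows us to integrate.

The estimators and main results are stated in section 2. Section 3 compares our proof with earlier ones. Section 4 shows that our one additional condition is necessary. The proofs are collected in section 5.

## 2 Methodology and Main Results

Write $\lambda'=\partial\lambda/\partial\alpha$ and

$$\alpha^*(x,y,\rho)=\big|\ln(x/y)/\ln(\rho\vee0)\big|,$$

which is zero for $\rho\le0$. At $\alpha=0$ we define (1.3) by its limit $(x\wedge y)(1-\gamma/\pi)$. Our first result contains Theorem 2.1 of KKP.

**Theorem 2.1.** *Let $x,y,\alpha>0$ and $|\rho|<1$. If $\alpha\ge\alpha^*(x,y,\rho)$, then $\lambda'(\alpha;x,y,\rho)<0$.*

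We now recall the estimators of KKP. The correlation is estimated by $\widehat\rho=\sin(\pi\widehat\tau/2)$, where

$$\widehat\tau=\binom n2^{-1}\sum_{i<j}\operatorname{sign}\big((X_{i1}-X_{j1})(X_{i2}-X_{j2})\big).$$

For $\theta\in(0,\pi/2)$ put $v_\theta=(\sqrt2\cos\theta,\sqrt2\sin\theta)$ and $\widehat\alpha^*(\theta)=\alpha^*(v_\theta,\widehat\rho)$. On the set

$$\widehat Q=\big\{\theta:\ \widehat\lambda^{\rm emp}(v_\theta)<\lambda(\widehat\alpha^*(\theta);v_\theta,\widehat\rho)\big\},$$

let $\widetilde\alpha(\theta)$ be the root $a>\widehat\alpha^*(\theta)$, if there is one, of

$$\lambda(a;v_\theta,\widehat\rho)=\widehat\lambda^{\rm emp}(v_\theta). \tag{2.1}$$

With $\kappa_n=(1-k^{-1/4})\,\widetilde\alpha(\pi/4)$, define

$$\widehat Q^*=\{\theta:\widehat\alpha^*(\theta)<\kappa_n\},\qquad Q^*=\{\theta:\alpha^*(v_\theta,\rho)<\alpha\}.$$

For a Borel weight measure $W$ on $(0,\pi/2)$, the estimators are

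$$\widehat\alpha=\frac1{W(\widehat Q\cap\widehat Q^*)}\int_{\widehat Q\cap\widehat Q^*}\widetilde\alpha\,dW,\qquad \widehat\lambda(x,y)=\lambda(\widehat\alpha;x,y,\widehat\rho).$$

We assume throughout that $0<W(Q^*)<\infty$. This includes $W(d\theta)=w(\theta)d\theta$ with $w$ positive and bounded on $Q^*$, as in KKP, and also the point mass at $\pi/4$.

Let $\Delta_t(x,y)$ be the expression under the limit in (1.1) minus $\lambda(x,y)$. We use the following conditions.

**(C1)** $X$ has the copula of $Z$, where $|\rho|<1$ and $P(G>\cdot)$ is regularly varying with index $-\alpha<0$, and its tail copula is (1.3).

**(C2)** For some $A(t)\to0$, the finite limit $b(x,y)=\lim_{t\downarrow0}\Delta_t(x,y)/A(t)$ exists for $x,y\ge0$. The convergence is uniform on $x^2+y^2=1$, and $b$ is not a multiple of $\lambda$.

**(C3)** $k\to\infty$, $k/n\to0$ and $\sqrt kA(k/n)\to\mu\in\mathbb R$.

**(C4)** Either $\rho>0$, or $W$ is concentrated on a compact subset of $(0,\pi/2)$.

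The first three are the conditions of KKP. The fourth is missing there, and Theorem 4.1 shows that it is necessary.

Let $B$ be a measurable centered Gaussian process with covariance

$$\begin{aligned}EB(x_1,y_1)B(x_2,y_2)={}&x_0+y_0+\lambda(x_1,y_2)+\lambda(x_2,y_1)+\lambda(x_0,y_0)\\&-\lambda(x_0,y_1)-\lambda(x_0,y_2)-\lambda(x_1,y_0)-\lambda(x_2,y_0),\end{aligned}\tag{2.2}$$

where $x_0=x_1\wedge x_2$ and $y_0=y_1\wedge y_2$. With $p=\partial\lambda(x,y)/\partial x$ and $q=\partial\lambda(x,y)/\partial y$, put

$$\widetilde B(x,y)=B(x,y)-(1-p)B(x,0)-(1-q)B(0,y).$$

The main theorem is the following.

**Theorem 2.2.** *Under (C1)–(C4), $\widehat\alpha$ is defined with probability tending to one, and*

$$\sqrt k(\widehat\alpha-\alpha)\ \xrightarrow{d}\ N:=\frac1{W(Q^*)}\int_{Q^*}\frac{\mu b(v_\theta)+\widetilde B(v_\theta)}{\lambda'(\alpha;v_\theta,\rho)}\,W(d\theta).$$

The limit of the tail copula estimator is a consequence.

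**Theorem 2.3.** *Under (C1)–(C4), for every $T>0$,*

$$\sup_{0\le x,y\le T}\Big|\sqrt k\big(\widehat\lambda(x,y)-\lambda(x,y)\big)-\lambda'(\alpha;x,y,\rho)\sqrt k(\widehat\alpha-\alpha)\Big|=o_p(1).$$

*On a suitable probability space carrying $B$ and a sample of each size $n$, the same holds with $N$ in place of $\sqrt k(\widehat\alpha-\alpha)$.*

## 3 Theoretical Comparisons

The proof of Theorem 2.2 in KKP takes a few lines because its probabilistic content, their relation (6.13), is delegated to other papers. The relevant comparison therefore includes the proof of that relation.

Firstly, the usual route requires a functional central limit theorem for the two-parameter tail empirical process, an almost sure construction in a function space, and Vervaat's lemma for the two quantile processes. See section 7 of Einmahl, Krajina and Segers (2008). We replace these three steps by Lemma 5.2, which uses only means and variances. The random thresholds cancel to first order, so their limit distribution is never needed. Apart from basic probability, our proof of Theorem 2.2 quotes only the uniform convergence theorem for regularly varying functions, and this is used only for the deterministic bias.

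The linear term in Lemma 5.2 is well known; see Theorem 2.3 of Bücher et al. (2026). Einmahl, Krajina and Segers (2008) also integrate a pointwise expansion by dominated convergence. They obtain the domination from the functional limit theorem, whereas we obtain it from the counting inequality (5.4).

Secondly, the representation (1.3) and the formula for $\lambda'$ in (5.1) already occur in KKP. We replace their analysis of sign changes by one monotone ratio. We also include the endpoint $\alpha=\alpha^*$, which bounds $|\lambda'|$ away from zero on $Q^*$ when $\rho>0$. Inverting (2.1) needs this lower bound, while the proof in KKP invokes only an upper bound.

## 4 Elliptical Copula with Nonpositive Correlation

For $\rho\le0$ the set $Q^*$ is all of $(0,\pi/2)$. Near the axes the empirical tail copula may vanish, and then (2.1) has no root.

**Theorem 4.1.** *Suppose that (C1)–(C3) hold and (C4) fails. Then*

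$$\liminf_{n\to\infty}P(\widehat\alpha\text{ is undefined})\ge1/4.$$

Assigning the value $+\infty$ to the missing roots only makes $\widehat\alpha$ infinite. Thus Theorems 2.2 and 2.3 cover every case in which the corresponding statements of KKP are true. We make no claim about other estimators, such as one that discards the offending directions.

**Remark 4.2.** The hypotheses of Theorem 4.1 can be met for every $\rho\in(-1,0]$. Let $X=(N_1,N_2)^T/|N_0|$, where the $N_j$ are standard normal, $N_1$ and $N_2$ have correlation $\rho$, and $N_0$ is independent of the Gaussian pair $(N_1,N_2)$. This is the bivariate Cauchy law, with $\alpha=1$. The trivariate normal orthant formula gives

$$P\big(1-F_1(X_1)\le s,\ 1-F_2(X_2)\le u\big)=\frac{s+u}2-\frac{\arccos(\cos\pi s\cos\pi u+\rho\sin\pi s\sin\pi u)}{2\pi}.$$

By Taylor expansion, uniformly on the quarter circle,

$$\Delta_t(x,y)=\frac{\pi^2(1-\rho^2)x^2y^2}{12\sqrt{x^2+y^2-2\rho xy}}\,t^2+O(t^4).$$

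Now take $A(t)=t^2$, $k=\lfloor\sqrt n\rfloor$ and $w\equiv1$.

## 5 Proofs

**Proof of Theorem 2.1.** By (1.3) and (1.4), $\lambda$ is smooth in all its arguments for $x,y,\alpha>0$ and $|\rho|<1$. Equation (1.4) says that the derivative of the right side of (1.3) with respect to $z$ vanishes. Hence, with $\dot H_\alpha=\partial H_\alpha/\partial\alpha$,

$$p=H_\alpha(z),\qquad q=H_\alpha(\gamma-z),\qquad \lambda'=x\dot H_\alpha(z)+y\dot H_\alpha(\gamma-z). \tag{5.1}$$

If $\alpha\ge\alpha^*$, then $(x/y)^{\pm1/\alpha}\ge\rho$. By (1.4) and its counterpart with $x$ and $y$ interchanged, $z\ge0$ and $\gamma-z\ge0$. At least one of them is positive.

Now $H_\alpha(0)=1/2$ for all $\alpha$, and for $0<s<\pi/2$,

$$\frac{H_\alpha(s)}{1/2-H_\alpha(s)}=\int_s^{\pi/2}\Big(\frac{\cos\phi}{\cos s}\Big)^\alpha d\phi\ \Big/\int_0^s\Big(\frac{\cos\phi}{\cos s}\Big)^\alpha d\phi .$$

On the right, the numerator has a negative derivative in $\alpha$ and the denominator a positive one. So $\dot H_\alpha(s)<0$, and (5.1) gives $\lambda'<0$. ∎

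From (1.3) and (5.1) we also have

$$0\le p,q\le1,\qquad \lambda(x,y)=px+qy. \tag{5.2}$$

We shall use Pólya's *grid argument*. If random functions on a compact rectangle are nondecreasing in each coordinate and converge pointwise in probability to a continuous nonrandom function, then they converge uniformly in probability. Indeed, on each cell of a fine finite grid they lie between their values at the lowest and highest corners.

The first lemma concerns only the bias.

**Lemma 5.1.** *Under (C1)–(C3), $b$ is continuous on $(0,\infty)^2$, and $\sqrt k\,\Delta_{k/n}\to\mu b$ locally uniformly there.*

**Proof.** Choose $v$ with $b(v)\ne0$. We may replace $A(t)$ by the asymptotically equivalent function $\Delta_t(v)/b(v)$, so that $A$ is continuous and of constant sign near zero. Since $\Delta_t(sv)=s\Delta_{st}(v)$, we have $A(st)/A(t)\to b(sv)/(s\,b(v))$ for every $s>0$. The limits for $s$ and $1/s$ have product one, so they are positive.

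For a positive measurable function, such convergence is automatically locally uniform in $s>0$ (Bingham, Goldie and Teugels (1987), Theorems 1.2.1 and 1.4.1). Therefore

$$\frac{\Delta_t(se)}{A(t)}=s\,\frac{A(st)}{A(t)}\,\frac{\Delta_{st}(e)}{A(st)}$$

converges uniformly in unit vectors $e\ge0$ and locally uniformly in $s$. Each $\Delta_t$ is continuous, so both claims follow. ∎

Put $U_i=\frac nk(1-F_1(X_{i1}))$ and $V_i=\frac nk(1-F_2(X_{i2}))$. Both are uniform on $(0,n/k)$. For $v=(x,y)\in(0,\infty)^2$, with $p,q$ evaluated at $v$, define

$$\eta_i(v)=I(U_i\le x,V_i\le y)-pI(U_i\le x)-qI(V_i\le y),$$

$$L_n(v)=\frac1{\sqrt k}\sum_{i=1}^n\eta_i(v),\qquad R_n(v)=\sqrt k\big(\widehat\lambda^{\rm emp}(v)-\lambda(v)\big)-L_n(v).$$

**Lemma 5.2.** *Under (C1)–(C3), $R_n(v)=o_p(1)$ for each $v\in(0,\infty)^2$. Moreover, $EL_n^2(v)+ER_n^2(v)=O(1)$ uniformly on compact subsets of $(0,\infty)^2$.*

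**Proof.** By (5.2), $EL_n(v)=\sqrt k\Delta_{k/n}(v)$ and $|\eta_i(v)|\le I(U_i\le x\text{ or }V_i\le y)$. Thus $\operatorname{Var}L_n(v)\le x+y$, and Lemma 5.1 gives the bound for $L_n$.

Fix $v$, and with it $p$ and $q$. Let

$$S(s,u)=\frac1k\sum_{i=1}^nI(U_i\le s,V_i\le u),\qquad M(s,u)=S(s,u)-pS(s,\infty)-qS(\infty,u),$$

so that $L_n(v)=\sqrt kM(x,y)$. Let $\widehat x$ be the $(\lfloor kx\rfloor+1)$-th smallest $U_i$, and $\widehat y$ the $(\lfloor ky\rfloor+1)$-th smallest $V_i$. Almost surely $\widehat\lambda^{\rm emp}(v)=S(\widehat x,\widehat y)$, while $S(\widehat x,\infty)$ and $S(\infty,\widehat y)$ are within $1/k$ of $x$ and $y$. By (5.2),

$$\Big|R_n(v)-\sqrt k\big(M(\widehat x,\widehat y)-M(x,y)\big)\Big|\le2/\sqrt k. \tag{5.3}$$

Moving the first argument of $M$ from $x$ to $\widehat x$ affects at most $k|S(\widehat x,\infty)-S(x,\infty)|$ observations, and each changes $M$ by at most $1/k$. The second argument is treated in the same way. Hence

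$$|R_n(v)|\le\sqrt k\,|S(x,\infty)-x|+\sqrt k\,|S(\infty,y)-y|+4/\sqrt k. \tag{5.4}$$

By the binomial variance formula, the first two terms have second moments at most $x$ and $y$. This gives the bound for $R_n$.

Next, for fixed real $s,u$, consider

$$D_n(s,u)=\sqrt k\big(S(x+s/\sqrt k,\ y+u/\sqrt k)-S(x,y)\big).$$

Since $ES=\lambda+\Delta_{k/n}$, Lemma 5.1 gives $ED_n(s,u)\to ps+qu$. An observation contributes to $D_n(s,u)$ with probability at most $\sqrt k(|s|+|u|)/n$, so

$$\operatorname{Var}D_n(s,u)\le(|s|+|u|)/\sqrt k\to0.$$

By Chebyshev's inequality and the grid argument, $D_n(s,u)\to ps+qu$ in probability, uniformly on bounded sets. In the same way, the corresponding increments of $S(\cdot,\infty)$ and $S(\infty,\cdot)$ tend to $s$ and $u$. These three limits cancel in $M$, so for every $C>0$,

$$\sup_{|s|,|u|\le C}\sqrt k\,\big|M(x+s/\sqrt k,\ y+u/\sqrt k)-M(x,y)\big|=o_p(1). \tag{5.5}$$

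Finally, the $m$-th smallest of $n$ independent standard uniform variables has mean $m/(n+1)$ and variance at most $m/n^2$. So $\widehat x-x$ and $\widehat y-y$ are $O_p(k^{-1/2})$. Now (5.3) and (5.5) give $R_n(v)=o_p(1)$. ∎

**Proof of Theorem 2.2.** The difference of two independent copies of $Z$ has the same form as $Z$, by rotation invariance. Its coordinates therefore differ in sign with probability $\gamma/\pi$. This gives the known identity $E\widehat\tau=1-2\gamma/\pi$; cf. Lindskog, McNeil and Schmock (2003). Terms of $\widehat\tau$ with disjoint indices are independent, so $\operatorname{Var}\widehat\tau=O(1/n)$. Thus

$$\widehat\rho-\rho=O_p(n^{-1/2})=o_p(k^{-1/2}). \tag{5.6}$$

*Step 1: the local root.* If $\rho>0$, put $Q=Q^*$. Otherwise let $Q\subset(0,\pi/2)$ be a compact interval that contains $\pi/4$ and carries $W$. In both cases the closure of $Q$ is compact in $(0,\pi/2)$, and $\lambda'(\alpha;v_\theta,\rho)<0$ on this closure by Theorem 2.1. Hence there are small $c,\delta>0$ with

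$$\lambda'(a;v_\theta,r)\le-c\qquad\text{for }\theta\in Q,\ |a-\alpha|\le\delta,\ |r-\rho|\le\delta. \tag{5.7}$$

By (5.6), uniformly on $Q$,

$$Y_n(\theta):=\sqrt k\big(\widehat\lambda^{\rm emp}(v_\theta)-\lambda(\alpha;v_\theta,\widehat\rho)\big)=L_n(v_\theta)+R_n(v_\theta)+o_p(1). \tag{5.8}$$

Lemma 5.2 shows that $\widehat\lambda^{\rm emp}$ is pointwise consistent. The grid argument then gives $\sup_Q|Y_n|=o_p(\sqrt k)$.

By (5.7) and the intermediate value theorem, with probability tending to one, (2.1) has a unique root $a_n(\theta)\in[\alpha-\delta,\alpha+\delta]$ for all $\theta\in Q$. It satisfies

$$\sqrt k\big(a_n(\theta)-\alpha\big)=\frac{Y_n(\theta)}{d_n(\theta)},\qquad d_n(\theta)=\int_0^1\lambda'\big(\alpha+s(a_n(\theta)-\alpha);v_\theta,\widehat\rho\big)\,ds\le-c. \tag{5.9}$$

It follows that $a_n(\theta)\to\alpha$, and then that $d_n(\theta)\to\lambda'(\alpha;v_\theta,\rho)$, both uniformly on $Q$ in probability.

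*Step 2: the range of integration.* Since $\widehat\alpha^*(\pi/4)=0$, (5.9) gives $\widetilde\alpha(\pi/4)=a_n(\pi/4)=\alpha+O_p(k^{-1/2})$. The margin $k^{-1/4}$ dominates this error and the error in (5.6). So, with probability tending to one, $\kappa_n<\alpha$ and, if $\rho>0$, also $\kappa_n|\ln\widehat\rho|<\alpha|\ln\rho|$. On this event $\widehat Q^*\subset Q^*$, the inclusion being trivial for $\rho\le0$.

For $\theta\in Q\cap\widehat Q^*$ we then have $\widehat\alpha^*(\theta)<\alpha$. By (5.7) and Theorem 2.1, $\lambda(\cdot\,;v_\theta,\widehat\rho)$ is strictly decreasing on the interval $[\alpha-\delta,\alpha+\delta]\cup[\widehat\alpha^*(\theta),\infty)$. Therefore $\theta\in\widehat Q$ if and only if $a_n(\theta)>\widehat\alpha^*(\theta)$, and in that case $\widetilde\alpha(\theta)=a_n(\theta)$. Up to a $W$-null set, $\widehat Q\cap\widehat Q^*$ thus equals

$$Q_n=\{\theta\in Q:\ \widehat\alpha^*(\theta)<\kappa_n\wedge a_n(\theta)\}.$$

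Put $Q_n=\emptyset$ on the exceptional events above. For each $\theta\in Q$, in probability, $\widehat\alpha^*(\theta)\to\alpha^*(v_\theta,\rho)<\alpha$ (also when $\rho=0$) and $\kappa_n\wedge a_n(\theta)\to\alpha$. By bounded convergence,

$$EW(Q\setminus Q_n)=\int_QP(\theta\notin Q_n)\,W(d\theta)\to0.$$

In particular, $\widehat\alpha$ is defined with probability tending to one.

*Step 3: integration.* Put

$$h_n(\theta)=\frac{I(\theta\in Q_n)}{W(Q_n)\,d_n(\theta)},\qquad h(\theta)=\frac1{W(Q^*)\,\lambda'(\alpha;v_\theta,\rho)}.$$

The function $h$ is bounded on $Q$. Steps 1 and 2 give

$$\sqrt k(\widehat\alpha-\alpha)=\int_Qh_nY_n\,dW,\qquad \int_Q(h_n-h)^2dW=o_p(1).$$

By (5.8) and Lemma 5.2, $\int_QY_n^2\,dW=O_p(1)$, so the Cauchy–Schwarz inequality lets us replace $h_n$ by $h$.

For each $\theta$, $R_n(v_\theta)$ tends to zero in probability and has bounded second moments. Hence $E|R_n(v_\theta)|\to0$. These expectations are uniformly bounded on $Q$, so $E\int_Q|R_n(v_\theta)|\,W(d\theta)\to0$. We conclude that

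$$\sqrt k(\widehat\alpha-\alpha)=\frac1{\sqrt k}\sum_{i=1}^n\zeta_i+o_p(1),\qquad \zeta_i=\int_Qh(\theta)\eta_i(v_\theta)\,W(d\theta). \tag{5.10}$$

*Step 4: the central limit theorem.* For each $n$ the $\zeta_i$ are iid and bounded by $\int_Q|h|\,dW$. By Lemma 5.1, the mean of the normalized sum in (5.10) tends to $\mu\int_Qh(\theta)b(v_\theta)W(d\theta)=EN$.

For the variance, put $J(x,y)=I(U_1\le x\text{ or }V_1\le y)$. Expanding by inclusion–exclusion and using (1.1), we see that $\frac nkEJ(x_1,y_1)J(x_2,y_2)$ tends to the right side of (2.2). Almost surely,

$$-\eta_1(x,y)=J(x,y)-(1-p)J(x,0)-(1-q)J(0,y).$$

Hence $\frac nkE\eta_1(v_\theta)\eta_1(v_{\theta'})\to E\widetilde B(v_\theta)\widetilde B(v_{\theta'})$, and the left side is at most $2$ in absolute value. Bounded convergence gives $\frac nkE\zeta_1^2\to\operatorname{Var}N$, while $\frac nk(E\zeta_1)^2=O(k/n)$.

The summands in (5.10) are uniformly $O(k^{-1/2})$. Lindeberg's theorem, or Chebyshev's inequality if $\operatorname{Var}N=0$, shows that their sum converges in distribution to the normal variable $N$. ∎

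**Proof of Theorem 2.3.** As in (5.1), the derivative of (1.3) with respect to $\gamma$ is $y(\partial_zH_\alpha)(\gamma-z)$. It is bounded for $x,y\le T$, locally uniformly in $\alpha$. By (5.6), replacing $\widehat\rho$ by $\rho$ changes $\widehat\lambda$ by $o_p(k^{-1/2})$, uniformly on $[0,T]^2$.

The function $\dot H_a(s)$ is continuous on $(0,\infty)\times[-\pi/2,\pi/2]$ and vanishes at $s=\pi/2$. Moreover, $z\to\pi/2$ as $y/x\to0$, and $\gamma-z\to\pi/2$ as $x/y\to0$, locally uniformly in $a$. By (5.1), $\lambda'(a;x,y,\rho)$, with value zero on the axes, is therefore uniformly continuous on $[\alpha/2,2\alpha]\times[0,T]^2$. The mean value theorem and Theorem 2.2 give the first claim.

For the second, write $N$ as the quantile transform of a uniform variable. Let $N^{(n)}$ be the quantile transform of the same variable for the law of $\sqrt k(\widehat\alpha-\alpha)$, with $\widehat\alpha=1$ where it is undefined. Then $N^{(n)}\to N$ almost surely. Now draw the $n$-th sample from its conditional law given $\sqrt k(\widehat\alpha-\alpha)=N^{(n)}$. ∎

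**Proof of Theorem 4.1.** We have $\rho\le0$, and by symmetry we may assume that $W((0,\epsilon))>0$ for every $\epsilon>0$. The law of the ranks depends only on the copula. So we may take

$$X_{i1}=\rho\xi_i+\sqrt{1-\rho^2}\,\xi_i',\qquad X_{i2}=\xi_i,$$

where the $(\xi_i,\xi_i')$ are iid copies of $G(\cos\Phi,\sin\Phi)$.

Let $j$ be the index of the largest $\xi_i$. Changing the sign of $\xi_j'$ preserves the law of the sample. If $\xi_j'>0$, this change cannot increase $\widehat\tau$. Therefore

$$P(\widehat\tau\le0,\ \xi_j'\le0)\ \ge\ \tfrac12P(\widehat\tau\le0)\ \ge\ \tfrac14-o(1).$$

The last step follows from (5.6) if $\rho<0$, and from symmetry if $\rho=0$.

With probability tending to one, $|\widehat\rho|<1$, $\xi_j>0$, and more than $2k$ of the $X_{i1}$ are positive. On the intersection of all these events, $X_{j1}\le0$ and so $1-\widehat F_1(X_{j1})>2k/n$. If $\sqrt2\,k\sin\theta<1$, only the index $j$ satisfies the second inequality in (1.2) at $v_\theta$, and it violates the first. Thus $\widehat\lambda^{\rm emp}(v_\theta)=0$ on a set of angles of positive $W$-measure.

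If $\widetilde\alpha(\pi/4)$ does not exist, $\widehat\alpha$ is already undefined. Otherwise all these angles belong to $\widehat Q\cap\widehat Q^*$, because $\widehat\rho\le0$ gives $\widehat\alpha^*\equiv0$. Since (1.3) is strictly positive, (2.1) has no root at any of them. ∎
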